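# ExactAFL: Loss Reports Turn Poisoned Asynchronous Federated Learning into Exact Optimization of a Nearby Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Defenses for asynchronous federated learning (FL) filter suspicious updates, estimate missing ones, and aggregate the results. The aggregated updates are generally not the gradients of any objective, so every optimizer needs its own robustness analysis. We introduce ExactAFL, a defense whose answers over the entire run are the *exact* values and gradients of one smooth function close to the benign objective. Clients attach a loss value to each gradient. We assume that benign losses are $L$-smooth, that the iterates stay in a set of diameter $R$, and that malicious clients and stragglers together form a minority. The function is then $O(L)$-smooth, and its gradient is everywhere within $O(\nu+\Delta\log(2+LR/\Delta))$ of the benign gradient. Here $\Delta$ bounds the one-round error caused by heterogeneity, and $\nu$ is a deterministic bound on the error caused by staleness and noise. Neither guarantee depends on the dimension or the number of rounds. Guarantees of deterministic first-order methods for smooth objectives therefore transfer as a black box. When stragglers are allowed, at least as many as attackers, and $LR/\Delta$ is large, we prove that the logarithm is necessary. In that regime, a defense that receives only gradients must suffer error $\Omega(\sqrt{LR\Delta})$.

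## 1 Introduction

In federated learning (FL), a server trains a model from updates that clients compute on their own data. An asynchronous server moves on without waiting for slow clients. It must therefore work with updates that are stale, missing or, under a poisoning attack, fabricated.

SecureAFL, by Gao et al. [1], addresses these problems by rebuilding a synchronous round from history. It rejects updates that look inconsistent with a smooth loss, estimates the updates of absent clients, and takes a coordinate-wise median. Its analysis assumes that the estimates are accurate, and it covers one optimizer, gradient descent.

The rebuilt rounds need not fit together. A median takes different coordinates from different clients, the available clients change, and the attacker can change its story. The aggregated updates therefore need not be the gradients of any function. Yet line searches, trust-region tests and quasi-Newton updates all compare information from different points, and their analyses assume that it comes from one objective.

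This suggests applying the smoothness test of [1] to the server's own output. *Can a defense make an attacked asynchronous system look exactly like an attack-free synchronous system with a slightly different objective?* The difficulty is that answers cannot be withdrawn. Each answer constrains all later ones, so small errors can accumulate until no accurate answer is consistent with the past. The closest earlier black-box reduction, for convex optimization, has an error that grows linearly with the number of rounds [9].

In this paper we show that the answer is yes, and we determine the price. Our contributions are as follows.

- We introduce ExactAFL, which needs one extra scalar per update. For smooth losses, bounded iterates and bounded report errors, it simulates an exact oracle for a nearby smooth objective. It loses a logarithmic factor in accuracy, independent of the dimension and the number of rounds (Theorem 1).
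- We prove that, with stragglers and a large domain, this logarithm is necessary. Without loss values the factor is at least a square root (Theorem 3). In a synchronous system with uniformly bounded heterogeneity, gradients suffice and no such factor arises (Theorem 4).
- We obtain two general results that repair inexact oracles without error accumulation. One produces a smooth function (Theorem 2). The other preserves convexity and removes the factor $T$ from the nonsmooth transfer theorem of [9] (Theorem 5).

## 2 Preliminaries and Related Work

**Notations:** $\|\cdot\|$ is the Euclidean norm on $\mathbb R^d$. A function is $\Lambda$-*smooth* if its gradient is $\Lambda$-Lipschitz. A function $h$ is $\Lambda$-*semiconvex* if $h+\frac\Lambda2\|\cdot\|^2$ is convex, and $\Lambda$-*semiconcave* if $-h$ is $\Lambda$-semiconvex.

### 2.1 Asynchronous FL

There are $n$ clients. The benign ones form a set $\mathcal H$ and hold losses $f_i$. The benign objective is $F=|\mathcal H|^{-1}\sum_{i\in\mathcal H}f_i$. In round $t=0,1,\dots$, an optimizer names a model $w^t$, and the defense answers with a value $v^t$ and a gradient $g^t$.

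A *report* consists of a loss value and a gradient for a model that the server sent to the client. It is *current* in round $t$ if that model is within distance $r$ of $w^t$. Let $\mathcal S^t$ be the set of clients with a current report. The other clients are *stragglers*. One report may serve many rounds, so a single arrival can trigger a new round.

### 2.2 Existing Defenses

Robust aggregation rules bound the error of one round [3, 4]. Kardam [2] and SecureAFL [1] test Lipschitz ratios of updates, and DeMoA [5] aggregates cached momenta of absent clients. Gaucher et al. [6] cast robust aggregation as an *inexact* gradient oracle, which allows the use of optimizers already known to tolerate such errors. Byzantine attacks have been related to data poisoning for particular learning schemes and function classes [7, 8]. These works do not produce an exact oracle.

### 2.3 Inexact Oracles

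Devolder et al. [10] showed that oracle errors can accumulate in accelerated methods. The closest work to ours is by Kerger et al. [9], who modify inexact answers online so that they fit a nearby convex function. After $T$ queries with error $\alpha$, their added error is $O(\alpha T)$. Their smooth version also inflates the smoothness constant by a factor that grows with $d$ and $T$. Theorem 5 directly improves their nonsmooth result. Theorem 2 has no dependence on $d$ or $T$, but it neither assumes nor preserves convexity.

### 2.4 Extension and Synchronization

Fitting a smooth function to values and gradients *offline* is Whitney's extension problem. Dimension-free solutions appear in [11, 12], and we use the related insertion lemma of Ilmanen [13]. Repairing a function as it is queried is studied in property reconstruction [14]. Our logarithm, and the interval-halving idea behind its lower bound, parallel the local skew in gradient clock synchronization [15, 16].

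**Table 1: Gradient error of an exact defense, for fresh and noiseless reports.** Section 5 gives the conditions.

| System | Reports | Error |
|---|---|---|
| Synchronous, uniform heterogeneity $\zeta$ | Gradient | at most $b\zeta/(n-2b)$ |
| With stragglers | Gradient and loss | $\Theta(\Delta\log(LR/\Delta))$ |
| With stragglers | Gradient | $\Omega(\Delta\sqrt{LR/\Delta})$ |

## 3 Threat Model

**Attacker's goal and knowledge:** The attacker controls at most $b$ clients and chooses their reports arbitrarily. It knows all losses, all messages and the state of the server. It also picks the stragglers, and it may even pick the models $w^t$.

**Defender's goal and knowledge:** The server knows the numerical parameters in Section 5. It has no trusted data and does not know $\mathcal H$. Its goal is the following property.

**Definition 1.** A defense is $(\Lambda,E)$-*exact* if, for every run satisfying the stated assumptions, there is a $\Lambda$-smooth $\tilde F:\mathbb R^d\to\mathbb R$ such that
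$$g^t=\nabla\tilde F(w^t)\ \text{ for all }t,\qquad \sup_{w}\|\nabla\tilde F(w)-\nabla F(w)\|\le E .$$

The function $\tilde F$ may depend on the run. ExactAFL also ensures $v^t=\tilde F(w^t)$, which our lower bounds do not require.

## 4 The ExactAFL Algorithm

### 4.1 Overview

Each round has three steps. The server first estimates the gradient and the loss differences to all earlier models. It then reconciles these differences into one provisional loss. Finally, it picks an answer that fits all past answers and leaves room for every possible future.

The parameters $L,R,\Delta,\sigma$ come from the assumptions in Section 5. We put
$$\nu=\sigma+Lr,\qquad \mathcal E=\nu+\Delta\log_2(2+2LR/\Delta).$$

### 4.2 Report Estimation

Suppose client $i\in\mathcal S^t$ has the current report $(y_i,g_i)$ for the model $z_i$. The server sets
$$\hat y_i^t=y_i+\langle g_i,w^t-z_i\rangle,\qquad \hat g_i^t=g_i .$$
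Let TM denote the mean of a list of numbers after its $b$ largest and $b$ smallest entries are removed. For every $k<t$, the server computes
$$D^{tk}=\mathrm{TM}\big(\hat y_i^t-\hat y_i^k:\ i\in\mathcal S^t\cap\mathcal S^k\big).$$
It also picks any vector $\hat g^t$ such that
$$\big|\langle\hat g^t,p\rangle-\mathrm{TM}(\langle\hat g_i^t,p\rangle:i\in\mathcal S^t)\big|\le\Delta+\nu\quad\text{for all unit vectors }p. \tag{1}$$

### 4.3 Loss Synchronization

The differences $D^{tk}$ need not sum to zero around a cycle. Write $d_{jk}=\|w^j-w^k\|$. The loss sequences that remain plausible form the polyhedron
$$\mathcal X^t=\big\{(x_0,\dots,x_t):\ |x_j-x_k-D^{jk}|\le\Delta d_{jk}+\nu^2/L\ \text{ for all }k<j\le t\big\}.$$
Define
$$\omega(a)=2\nu^2/L+\Delta a\log_2(2eR/a),\qquad \omega(0)=2\nu^2/L .$$
The server sets $u^0=0$. For $t\ge1$ it picks $u^t$ such that
$$|(u^t-x_t)-(u^k-x_k)|\le\omega(d_{tk})\quad\text{for all }x\in\mathcal X^t\text{ and }k<t. \tag{2}$$
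The permitted error per unit distance is larger for closer pairs. This leaves room for a later model between two earlier ones.

### 4.4 Answer Filtering

Let $\ell_t(w)=u^t+\langle\hat g^t,w-w^t\rangle$, $M=2L$ and $\theta=7\mathcal E^2/L$. Define
$$Q_t^\pm(w)=\ell_t(w)\pm\big(\theta+\tfrac M2\|w-w^t\|^2\big).$$
Let $U_t$ be the supremum of all $M$-semiconvex functions below $\min_{k\le t}Q_k^+$. Let $V_t$ be the infimum of all $M$-semiconcave functions above $\max_{k\le t}Q_k^-$. These envelopes record how high and how low the objective could still be.

A candidate answer $(v^t,g^t)$ defines the paraboloids
$$P_t^\pm(w)=v^t+\langle g^t,w-w^t\rangle\pm13M\|w-w^t\|^2 .$$
The server returns any answer for which, pointwise on $\mathbb R^d$,
$$P_k^-\le P_t^+\quad\text{and}\quad P_t^-\le P_k^+\qquad\text{for all }k<t, \tag{3}$$
$$P_t^+\ge U_t-3\theta\quad\text{and}\quad P_t^-\le V_t+3\theta. \tag{4}$$

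Condition (3) is a smoothness test on the server's own answers. Condition (4) prevents accumulation. It bounds the answer from below by the *highest* plausible objective, and from above by the *lowest*. New reports can only lower $U_t$ and raise $V_t$. An answer that satisfies (4) once therefore satisfies it forever.

## 5 Theoretical Performance Analysis

**Assumption 1.** Every benign $f_i$ is $L$-smooth. All models $w^t$ lie in a set $W$ of diameter at most $R$.

**Assumption 2.** At most $b$ clients are malicious, each round has at most $s$ stragglers, and $b+s<n/2$.

**Assumption 3.** A benign report $(y_i,g_i)$ for a model $z$ satisfies $\|g_i-\nabla f_i(z)\|\le\sigma$ and $|y_i-f_i(z)|\le\sigma^2/(2L)$.

**Assumption 4.** There is $\Delta>0$ such that, for every $w$ and every $I\subseteq\mathcal H$ with $|I|\ge n-2b-2s$,
$$\Big\|\frac1{|I|}\sum_{i\in I}\nabla f_i(w)-\nabla F(w)\Big\|\le\Delta .$$

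*Remark.* Assumption 4 is resilience in the sense of [17]. SecureAFL assumes the mean-square bound $|\mathcal H|^{-1}\sum_{i\in\mathcal H}\|\nabla f_i-\nabla F\|^2\le\zeta^2$. By Lemma 1, this implies Assumption 4 with
$$\Delta=\zeta\sqrt{\frac{2(b+s)}{n-2(b+s)}}. \tag{5}$$

*Remark.* If steps have length at most $a$ and every benign client has a report for one of the last $\tau$ models, we may take $r=\tau a$ and $s=0$. The server then never waits, and it records zeros for silent malicious clients. In general, it can enforce Assumption 2 by waiting for $n-s$ current reports. Choosing $s\ge b$ prevents the attacker from blocking this wait.

**Theorem 1 (Exactness of ExactAFL).** *Under Assumptions 1–4, every choice in Section 4 can be made. For every finite or infinite run there is a $52L$-smooth function $\tilde F$ such that $v^t=\tilde F(w^t)$ and $g^t=\nabla\tilde F(w^t)$ for all $t$, and*
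$$\sup_w\|\nabla\tilde F(w)-\nabla F(w)\|\le62\,\mathcal E,\qquad \sup(\tilde F-F)-\inf(\tilde F-F)\le3\Delta R+\frac{72\,\mathcal E^2}{L}.$$

*Proof.* See Appendix C.

**Corollary 1 (Black-box transfer).** *Consider a deterministic first-order method. Suppose that, on every $\Lambda$-smooth function with initial optimality gap at most $\Gamma$, it queries a point with gradient norm at most $\varepsilon$ within $T(\Lambda,\Gamma,\varepsilon)$ queries. Run it on the answers of ExactAFL. If Assumptions 1–4 hold along the run and $F(w^0)-\inf F\le\Gamma$, then within*
$$T\big(52L,\ \Gamma+3\Delta R+72\mathcal E^2/L,\ \varepsilon\big)$$
*rounds it queries a model with $\|\nabla F(w^t)\|\le\varepsilon+62\mathcal E$.*

*Proof.* The method is deterministic, so its run coincides with its run on $\tilde F$. Apply its guarantee and Theorem 1. ∎

The filtering step rests on a result that does not mention clients. Call an affine function $\ell$ a $(\theta,M)$-*fit* of $\Phi:\mathbb R^d\to\mathbb R$ at $z$ if
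$$|\Phi(w)-\ell(w)|\le\theta+\tfrac M2\|w-z\|^2\quad\text{for all }w.$$
This is a two-sided form of the inexact oracle of [10].

**Theorem 2 (Smooth repair).** *Let $\theta,M>0$, and let $\Phi$ have a $(\theta,M)$-fit at every point. Let $w^0,w^1,\dots$ be arbitrary, and let $\ell_t$ be any such fit at $w^t$. Then (3) and (4) are feasible in every round. The answers are the values and gradients of one $26M$-smooth function $\tilde F$ with $|\tilde F-\Phi|\le5\theta$ on $\mathbb R^d$.*

*Proof.* See Appendix B.

**Theorem 3 (Lower bounds).** *Let $d=2$, $r=\sigma=0$, $s\ge\max\{b,1\}$, $b+s<n/2$ and $LR/\Delta\ge16(n/s)^2$. Suppose a deterministic defense is $(\Lambda,E)$-exact under Assumptions 1–4, for some finite $\Lambda>0$.*

*(a) Then $E\ge\frac{\Delta}{160}\log_2(LR/\Delta)$.*

*(b) If the defense receives gradients but no loss values, then $E\ge\frac1{130}\sqrt{LR\Delta}$. This error is forced within $O(1+\Lambda R/\Delta)$ rounds.*

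*Proof.* See Appendix D.

*Remark.* Part (a) matches Theorem 1 up to a constant factor. Part (b) shows that no rule based on gradients alone, including the estimation rule of SecureAFL, can match it. Both bounds extend to randomized defenses that are exact with probability one, because each construction involves finitely many runs. The hard runs have stragglers but no malicious clients. The next theorem treats the opposite case.

**Theorem 4 (Synchronous systems).** *Let at most $b<n/2$ clients be malicious, and let every benign client report $\nabla f_i(w^t)$ in every round. Suppose each $f_i-F$, $i\in\mathcal H$, is $\zeta$-Lipschitz and $S$-smooth, for known $\zeta,S>0$. There is a defense that uses no loss values and whose answers are the gradients of one function $\tilde F$ such that*
$$\tilde F-F\ \text{ is }\ \tfrac{b\zeta}{n-2b}\text{-Lipschitz and }\ \tfrac{bS}{n-2b}\text{-smooth}.$$
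*The models need not be bounded.*

*Proof.* See Appendix E.

**Theorem 5 (Convex repair).** *Let $F:\mathbb R^d\to\mathbb R$ be convex, and let all models lie in a set $W$ of diameter at most $R$. In round $t$, suppose the server receives a number $\hat u^t$ within $\alpha$ of $F(w^t)$ and a vector $\hat g^t$ within $\gamma$ of a subgradient at $w^t$, where $\alpha,\gamma$ are known. There is an online rule whose answers are values and subgradients of one convex function $\tilde F$ with*
$$F\le\tilde F\le F+2\alpha+2\gamma R\quad\text{on }W.$$

*Proof.* See Appendix F.

*Remark.* If $F$ is convex and Assumptions 1–4 hold, Lemma 2 lets us apply Theorem 5 to $F-F(w^0)$, with $\hat u^0=0$ and $\hat u^t=D^{t0}$. The error in function value is $6\Delta R+4\nu R+2\nu^2/L$, with no logarithm.

## 6 Limitations

**Scope of the transfer:** Exactness gives generality. It does not give a faster rate than robust gradient descent. Since $\tilde F$ depends on the run, guarantees that hold only in expectation over an optimizer's coins need not transfer. Report errors are bounded deterministically and are not averaged away. Theorem 1 preserves smoothness and Theorem 5 preserves convexity. We do not know whether both can be preserved without accumulation when there are stragglers.

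**Scope of the lower bound:** Theorem 3(a) is tight in terms of $\Delta$. Under the stronger mean-square bound, it shows tightness only when $s/n$ is a constant and $(b+s)/n$ is bounded away from $1/2$.

**Server's storage and computation:** The server keeps its whole history and works in exact arithmetic. The interval allowed by (2) is found by linear programming. Conditions (3) and (4) form a convex feasibility problem in $d+1$ variables. We give no running-time bound or experiments, and the constants are not optimized.

## 7 Conclusion

With smooth losses, bounded iterates and bounded report errors, one loss value per update lets a server absorb poisoning, staleness and absence into a single perturbation of the objective. The optimizer then sees an exact oracle. In the presence of stragglers, this costs a logarithmic factor in accuracy, and gradients alone cost at least a square root.

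## References

[1] A. Gao, F. Wang, Z. Wan, Y. Quan, Z. Liu, M. Fang. SecureAFL: Secure asynchronous federated learning. ASIA CCS, 2026.

[2] G. Damaskinos, E. M. El Mhamdi, R. Guerraoui, R. Patra, M. Taziki. Asynchronous Byzantine machine learning (the case of SGD). ICML, 2018.

[3] D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. ICML, 2018.

[4] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. AISTATS, 2023.

[5] K. Otsuka, Y. Takezawa, M. Yamada. Delayed momentum aggregation: Communication-efficient Byzantine-robust federated learning with partial participation. arXiv:2509.02970.

[6] R. Gaucher, A. Dieuleveut, H. Hendrikx. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329.

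[7] S. Farhadkhani, R. Guerraoui, L.-N. Hoang, O. Villemaud. An equivalence between data poisoning and Byzantine gradient attacks. ICML, 2022.

[8] S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot. On the relevance of Byzantine robust optimization against data poisoning. arXiv:2405.00491.

[9] P. Kerger, M. Molinaro, H. Jiang, A. Basu. A universal transfer theorem for convex optimization algorithms using inexact first-order oracles. ICML, 2024.

[10] O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. Mathematical Programming, 2014.

[11] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. Journal of Differential Geometry, 1973.

[12] D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. Journal of Functional Analysis, 2018.

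[13] P. Bernard. Lasry–Lions regularization and a lemma of Ilmanen. Rendiconti del Seminario Matematico della Università di Padova, 2010.

[14] M. Jha, S. Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. SIAM Journal on Computing, 2013.

[15] R. Fan, N. Lynch. Gradient clock synchronization. PODC, 2004.

[16] C. Lenzen, T. Locher, R. Wattenhofer. Tight bounds for clock synchronization. Journal of the ACM, 2010.

[17] J. Steinhardt, M. Charikar, G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. ITCS, 2018.

## A Important Lemmas

**Lemma 1.** *The mean-square bound implies Assumption 4 with $\Delta$ as in (5).*

*Proof.* Let $m=|\mathcal H|$, $p_i=\nabla f_i(w)-\nabla F(w)$ and $p=\sum_{i\in I}p_i$. The case $I=\mathcal H$ is trivial. Otherwise $\sum_{i\in\mathcal H\setminus I}p_i=-p$, and Cauchy–Schwarz on both sums gives
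$$\|p\|^2\Big(\frac1{|I|}+\frac1{m-|I|}\Big)\le m\zeta^2 .$$
Hence $\|p\|^2/|I|^2\le\zeta^2(m-|I|)/|I|$. Now use $m\le n$ and $|I|\ge n-2b-2s$. ∎

**Lemma 2 (Estimation).** *Under Assumptions 1–4, condition (1) is feasible, $\|\hat g^t-\nabla F(w^t)\|\le2(\Delta+\nu)$, and*
$$|D^{tk}-(F(w^t)-F(w^k))|\le\Delta d_{tk}+\nu^2/L .$$

*Proof.* For benign $i\in\mathcal S^t$, smoothness and Assumption 3 give
$$\|\hat g_i^t-\nabla f_i(w^t)\|\le\nu,\qquad|\hat y_i^t-f_i(w^t)|\le\frac{\sigma^2}{2L}+\sigma r+\frac{Lr^2}2=\frac{\nu^2}{2L}.$$

Each list passed to TM has $N\ge n-2s$ entries. Among its $b+j$ largest entries, at least $j$ are benign. So the $j$th largest retained entry is at most the $j$th largest benign entry. The same argument applies from below. Thus TM lies between the averages over two sets of $N-2b$ benign clients, and Assumption 4 applies to both sets.

For such a set $I$, the function $|I|^{-1}\sum_{i\in I}f_i-F$ is $\Delta$-Lipschitz. This gives the bound on $D^{tk}$. Likewise, the trimmed mean in (1) is within $\Delta+\nu$ of $\langle\nabla F(w^t),p\rangle$. Hence $\nabla F(w^t)$ satisfies (1), and every solution is within $2(\Delta+\nu)$ of it. ∎

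**Lemma 3 (Synchronization).** *Under Assumptions 1–4, condition (2) is always feasible. The errors $e_t=u^t-F(w^t)$ satisfy $|e_t-e_k|\le\omega(d_{tk})$ for all $t,k$.*

*Proof.* The function $\omega$ is nondecreasing on $[0,2R]$. The binary entropy satisfies $H_2(p)\ge2p$ for $p\le1/2$. Therefore, for $0\le a\le a'\le R$,
$$\omega(a)+\omega(a')-\omega(a+a')=\frac{2\nu^2}L+\Delta(a+a')H_2\Big(\frac a{a+a'}\Big)\ge2\Big(\Delta a+\frac{\nu^2}L\Big), \tag{6}$$
where the entropy term is zero if $a'=0$.

Suppose (2) held in all earlier rounds. Each pair $(x,k)$ confines $u^t$ to the closed interval with center $u^k+x_t-x_k$ and radius $\omega(d_{tk})$. It suffices to show that any two of these intervals meet.

Take $(x,k)$ and $(x',j)$, ordered so that $a=d_{tk}\le a'=d_{tj}$. Their centers differ by
$$\big[(x_t-x_k)-(x'_t-x'_k)\big]+\big[(u^k-x'_k)-(u^j-x'_j)\big].$$
The first bracket has absolute value at most $2(\Delta a+\nu^2/L)$, by the definition of $\mathcal X^t$. The restriction of $x'$ lies in $\mathcal X^{\max(j,k)}$, so the second has absolute value at most $\omega(d_{jk})\le\omega(a+a')$. By (6), the total is at most $\omega(a)+\omega(a')$, and the intervals meet.

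By Lemma 2, $(F(w^k))_{k\le t}\in\mathcal X^t$. Substituting it into (2) gives the last claim. ∎

The next lemma is known [12, 13]. We include the proof to fix the constant.

**Lemma 4 (Insertion).** *Let $A\le B$ be real functions on $\mathbb R^d$, with $A$ $\Lambda$-semiconvex and $B$ $\Lambda$-semiconcave. Then some $\Lambda$-smooth $G$ satisfies $A\le G\le B$.*

*Proof.* The function $B'=B+\frac\Lambda2\|\cdot\|^2$ satisfies
$$B'(w+p)+B'(w-p)-2B'(w)\le2\Lambda\|p\|^2 .$$
Let $C(w)=\inf\sum_j\lambda_jB'(z_j)$, over all convex combinations $w=\sum_j\lambda_jz_j$. This convex envelope lies between the convex function $A+\frac\Lambda2\|\cdot\|^2$ and $B'$. Shifting every $z_j$ by $\pm p$ shows that $C$ satisfies the displayed inequality too.

Hence $G=C-\frac\Lambda2\|\cdot\|^2$ is continuous, lies between $A$ and $B$, and satisfies $|G(w+p)+G(w-p)-2G(w)|\le\Lambda\|p\|^2$. Its mollifications have Hessians of norm at most $\Lambda$, so $G$ is $\Lambda$-smooth. ∎

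**Lemma 5.** *Let $H$ be $\Lambda$-smooth. Suppose that $H$ is within $K>0$ of an $A$-Lipschitz function on the ball of radius $a=\sqrt{2K/\Lambda}$ around $w$. Then $\|\nabla H(w)\|\le A+\sqrt{2\Lambda K}$.*

*Proof.* For every unit vector $p$,
$$2a\langle\nabla H(w),p\rangle\le H(w+ap)-H(w-ap)+\Lambda a^2\le2Aa+2K+\Lambda a^2 .$$
Divide by $2a$. ∎

## B Proof of Theorem 2

Put $\Lambda=26M$. For each $z\in\mathbb R^d$, fix a fit $\ell_z$ and define $Q_z^\pm=\ell_z\pm(\theta+\frac M2\|\cdot-z\|^2)$. Every $Q^-$ is $M$-semiconvex and lies below $\Phi$. Every $Q^+$ is $M$-semiconcave and lies above $\Phi$. Consequently, for all $t$ and $z$,
$$\max\{Q_t^-,Q_z^-\}\le U_t\le Q_t^+,\qquad Q_t^-\le V_t\le\min\{Q_t^+,Q_z^+\}. \tag{7}$$
Moreover, $U_t$ is $M$-semiconvex and nonincreasing in $t$, while $V_t$ is $M$-semiconcave and nondecreasing in $t$.

**Step 1: A smooth function for round $t$.** Suppose (3) and (4) held in all earlier rounds. Let $\rho=\sqrt{2\theta/M}$, and let $\mathcal B$ be the closed ball of radius $\rho$ around $w^t$. Define $\pi(w)=M\operatorname{dist}(w,\mathcal B)^2$. This is an infimum of paraboloids, so it is $2M$-semiconcave. Set
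$$A=\max\Big\{U_t-3\theta-\pi,\ \max_{k<t}P_k^-\Big\},\qquad B=\min\Big\{V_t+3\theta+\pi,\ \min_{k<t}P_k^+\Big\}.$$
Then $A$ is $\Lambda$-semiconvex and $B$ is $\Lambda$-semiconcave. Three observations give $A\le B$.

- By (3), $P_j^-\le P_k^+$ for all $j,k<t$.
- By monotonicity and (4), $U_t-3\theta\le U_k-3\theta\le P_k^+$. Similarly, $P_k^-\le V_t+3\theta$.
- By (7), and since $\|w-w^t\|\le\rho+\operatorname{dist}(w,\mathcal B)$,
$$U_t-V_t\le2\theta+M\|w-w^t\|^2\le2\theta+2M\rho^2+2\pi=6\theta+2\pi .$$

Lemma 4 gives a $\Lambda$-smooth $G$ between $A$ and $B$. Take $(v^t,g^t)=(G(w^t),\nabla G(w^t))$. Then $P_t^-\le G\le P_t^+$. This proves (3). It also proves (4) on $\mathcal B$, where $\pi=0$.

**Step 2: Condition (4) outside the ball.** By (7), $|G-\ell_t|\le5\theta$ on $\mathcal B$, and $|v^t-\ell_t(w^t)|\le4\theta$. Since $\sqrt{10\theta/\Lambda}\le\rho$, Lemma 5 applies to $G-\ell_t$ and gives
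$$\|g^t-\nabla\ell_t\|\le\sqrt{10\Lambda\theta}=\sqrt{130}\,M\rho\le11.5M\rho .$$
At distance $a\ge\rho$ from $w^t$, using $2\theta=M\rho^2$, we obtain
$$P_t^+-Q_t^++3\theta\ \ge\ 12.5Ma^2-11.5M\rho a-M\rho^2\ \ge\ 0 .$$
As $U_t\le Q_t^+$, the first inequality of (4) follows. The second is symmetric. Thus every round is feasible, whichever feasible answers were chosen before.

**Step 3: One function for the whole run.** Define
$$A=\max\Big\{\sup_zQ_z^--3\theta,\ \sup_tP_t^-\Big\},\qquad B=\min\Big\{\inf_zQ_z^++3\theta,\ \inf_tP_t^+\Big\}.$$
By (3), (4), (7) and $Q_z^-\le\Phi\le Q_{z'}^+$, we have $A\le B$. In particular, both are finite. Lemma 4 gives a $\Lambda$-smooth $\tilde F$ between them.

The inequalities $P_t^-\le\tilde F\le P_t^+$ force $\tilde F(w^t)=v^t$ and $\nabla\tilde F(w^t)=g^t$. At any point $z$ we have $|\tilde F(z)-\ell_z(z)|\le4\theta$, and hence $|\tilde F(z)-\Phi(z)|\le5\theta$. ∎

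## C Proof of Theorem 1

Let $A=\Delta\log_2(2+2LR/\Delta)$, so that $A\ge\Delta$ and $\mathcal E=\nu+A$. The inequality $a\ln(ea_0/a)\le a_0$, with $a_0=\Delta/L$, gives
$$\omega(a)\le Aa+\frac{2\nu^2}L+\frac{\Delta^2}{L\ln2}\le Aa+\frac{2\mathcal E^2}L .$$
With the errors $e_k$ of Lemma 3, define
$$\psi(w)=\min\Big\{\sup_ke_k,\ \inf_k\big(e_k+A\|w-w^k\|\big)\Big\}.$$
This function is $A$-Lipschitz. By Lemma 3, $|\psi(w^t)-e_t|\le2\mathcal E^2/L$ for all $t$. Its values lie in $[\inf_k e_k,\sup_k e_k]$, an interval of length at most
$$\omega(R)\le3\Delta R+2\mathcal E^2/L. \tag{8}$$

Let $\Phi=F+\psi$ and $a=\|w-w^t\|$. By smoothness of $F$ and Lemma 2,
$$|\Phi(w)-\ell_t(w)|\le\frac L2a^2+\big(2(\Delta+\nu)+A\big)a+\frac{2\mathcal E^2}L\le\frac L2a^2+3\mathcal Ea+\frac{2\mathcal E^2}L\le La^2+\frac{7\mathcal E^2}L .$$
So $\ell_t$ is a $(\theta,M)$-fit of $\Phi$ at $w^t$. The same calculation shows that $\Phi(z)+\langle\nabla F(z),\cdot-z\rangle$ is a fit at any point $z$.

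Conditions (3) and (4) do not refer to $\Phi$. We may therefore apply Theorem 2 with $\psi$ built from rounds $0,\dots,t$, which shows that round $t$ is feasible. We then apply it with $\psi$ built from the whole run. This gives a $52L$-smooth $\tilde F$ that matches all answers and satisfies
$$|\tilde F-F-\psi|\le5\theta=35\mathcal E^2/L .$$
Together with (8), this proves the bound on $\sup(\tilde F-F)-\inf(\tilde F-F)$. Finally, $\tilde F-F$ is $53L$-smooth, so Lemma 5 gives
$$\|\nabla\tilde F-\nabla F\|\le A+\sqrt{2\cdot53\cdot35}\;\mathcal E\le62\,\mathcal E .\qquad∎$$

## D Proof of Theorem 3

**Common setup.** All clients are benign. Put $\delta=s/n$ and $z=\Delta/(20\delta)$. Suppose that the gradients of any two clients differ by at most $5z$ everywhere. A set $I$ in Assumption 4 omits at most $4s$ clients, so its average gradient is within $4\delta\cdot5z=\Delta$ of $\nabla F$. This pairwise bound therefore implies Assumption 4.

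Let $\mathcal G_k=\{ks+1,\dots,ks+s\}$ modulo $n$. Among $\mathcal G_0,\dots,\mathcal G_{j-1}$, each client appears $\lfloor j\delta\rfloor$ or $\lceil j\delta\rceil$ times.

For a spacing $h$, define $\varphi(x)=x-\frac h{2\pi}\sin(2\pi x/h)$. This increasing function fixes every multiple of $h$ and has zero derivative there. Also $0\le\varphi'\le2$ and $|\varphi''|\le2\pi/h$.

Let $\chi(y)$ equal $1$ for $|y|\le\frac12$, $\sin^2(\pi y)$ for $\frac12\le|y|\le1$, and $0$ otherwise. Then $|\chi'|\le\pi$, and $\chi'$ is $2\pi^2$-Lipschitz.

Finally, suppose the models move along a polygonal path of length $J$ in steps of length at most $\xi$. For every $\tilde F$ as in Definition 1, the sum $\sum_t\langle g^t,w^{t+1}-w^t\rangle$ is within $\Lambda J\xi/2$ of the increment of $\tilde F$ along the path. The answers thus commit the defense to that increment.

**Part (a).** Let
$$K=\Big\lfloor\tfrac12\log_2\frac{\delta LR}\Delta\Big\rfloor,\qquad h=\frac{10Kz}L,\qquad\rho_k=2^{K-k}h .$$
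The hypothesis gives $\delta LR/\Delta\ge4\sqrt{LR/\Delta}$, so $K\ge\frac14\log_2(LR/\Delta)$. Since $K2^K\le4^K$, we also have $\sqrt2\rho_0\le R$.

*The losses.* Let $I_0=[0,\rho_0]$, and let $I_{k+1}$ be one half of $I_k$, to be chosen below. For $k<K$, let $T_k$ be the continuous function that vanishes outside $I_k$, has slope $z$ on $I_{k+1}$, and has slope $-z$ on the other half. Set
$$B_k(x,y)=T_k(\varphi(x))\,\chi(y/\rho_k),\qquad f_i=\sum_{k<K:\ i\in\mathcal G_k}B_k .$$
The kinks of $T_k$ lie at multiples of $h$, where $\varphi'=0$. So $B_k$ is continuously differentiable, with $\|\nabla B_k\|\le z\sqrt{4+\pi^2/4}\le3z$. Its gradient is Lipschitz, and its $xx$, $xy$ and $yy$ derivatives are bounded almost everywhere by $2\pi z/h$, $2\pi z/\rho_k$ and $\pi^2z/\rho_k$. As $\rho_k\ge2h$, each $B_k$ is $(10z/h)$-smooth. Each $f_i$ is therefore $L$-smooth.

The boxes $N_k=I_k\times[-\rho_k,\rho_k]$ are nested. The function $B_k$ is supported in $N_k$, and its gradient on $N_{k+1}$ is $(z\varphi'(x),0)$. Outside $N_0$, all gradients vanish. At a point of $N_0$, let $j$ be the last index whose box contains the point. All $B_k$ with $k<j$ have the same gradient there, and all $B_k$ with $k>j$ have zero gradient. Two clients' gradients thus differ by at most $2z+3z=5z$.

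*The run.* In stage $k=0,\dots,K-1$, the clients in $\mathcal G_k$ are silent. The models trace a comb. It consists of the vertical segments of height $\rho_k$ above the endpoints and the midpoint of $I_k$, and the horizontal segment joining their tops. All combs lie in $[0,\rho_0]^2$, which has diameter at most $R$.

Whichever half is chosen, the comb avoids the interior of $N_{k+1}$. Hence every $B_j$ with $j>k$ vanishes on it, together with its gradient. The function $B_k$ affects only silent clients. The reports through stage $k$ therefore do not depend on $I_{k+1},\dots,I_K$.

The answers of stage $k$ determine the increments of $\tilde F(\cdot,0)$ over both halves of $I_k$, to any desired accuracy if the steps are short enough. Choose $I_{k+1}$ to be the half with the smaller committed increment.

Let $\tilde F$ be a function as in Definition 1 for the completed run, and let $\mu_k$ be the average slope of $\tilde F(\cdot,0)$ over $I_k$. For any fixed $\epsilon>0$, short enough steps give $\mu_{k+1}\le\mu_k+\epsilon$.

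In contrast, $F=\delta\sum_kB_k$ has average slope $k\delta z=k\Delta/20$ over $I_k$. Since $\tilde F-F$ is $E$-Lipschitz,
$$\frac{K\Delta}{20}-E\le\mu_K\le\mu_0+K\epsilon\le E+K\epsilon .$$
As $\epsilon$ is arbitrary, $E\ge K\Delta/40\ge\frac\Delta{160}\log_2(LR/\Delta)$.

**Part (b).** Let
$$h=\frac{50z}L,\qquad N=\Big\lfloor\frac R{2h}\Big\rfloor,\qquad P=Nh,\qquad a=h\sqrt{N\delta}.$$
Here $h\delta=5\Delta/(2L)$. The hypothesis gives $R/4\le P\le R/2$ and $N\delta\ge1$. Hence $h\le a\le P$.

*The losses.* Let $\psi_i(0)=0$. Let $\psi_i'=z\varphi'$ on each cell $[kh,(k+1)h]$ with $0\le k<N$ and $i\in\mathcal G_k$, and let $\psi_i'=0$ elsewhere. The balance of the sets $\mathcal G_k$ gives
$$|\psi_i-\psi_j|\le zh,\qquad0\le\psi_i\le2zhN\delta .$$
Consider the two instances $f_i(x,y)=\pm\psi_i(x)\chi(y/a)$, with the same sign for all clients. The $xx$, $xy$ and $yy$ derivatives are bounded by $2\pi z/h$, $2\pi z/h$ and $4\pi^2z/h$. So each $f_i$ is $L$-smooth. Two clients' gradients differ by at most $z\sqrt{4+\pi^2}\le5z$.

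*The run.* The models follow the path
$$(P,a)\to(0,a)\to(0,0)\to(P,0)$$
in steps of length at most $\Delta/(60\Lambda)$. The path has diameter at most $R$ and length at most $3P$, and it takes $O(1+\Lambda R/\Delta)$ rounds. On the last segment, $\mathcal G_k$ is silent while the model is in cell $k$.

Every reported gradient is zero in both instances, so the answers are the same in both. They determine $\tilde F(P,0)-\tilde F(P,a)$ to within $\Delta P/40$. However,
$$F(P,0)-F(P,a)=\pm\delta zP=\pm\Delta P/20 .$$
For one of the two signs, $\tilde F-F$ therefore changes by at least $\Delta P/40$ between two points at distance $a$. Thus
$$E\ge\frac{\Delta P}{40a}=\frac\Delta{40}\sqrt{\frac P{h\delta}}\ge\frac\Delta{40}\sqrt{\frac{LR}{10\Delta}}\ge\frac{\sqrt{LR\Delta}}{130}.\qquad∎$$

## E Proof of Theorem 4

If a model is repeated, the server repeats its answer, so we may assume that the models are distinct. A missing report is recorded as zero.

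For a sequence of vectors $y=(y^0,\dots,y^t)$, let $\|y\|_*$ be the least $c$ such that some $c\zeta$-Lipschitz, $cS$-smooth function $h$ has $\nabla h(w^k)=y^k$ for all $k\le t$. Bump functions show that this quantity is finite. The minimum is attained by the Arzelà–Ascoli theorem, and $\|\cdot\|_*$ is a norm. Put $\lambda=(n-b)/(n-2b)$.

**The defense.** All clients start out active. An active client $i$ with reports $g_i^k$ has residuals $y_i^k=g_i^k-g^k$. A removed client $j$ has a stored function $h_j$ and residuals $y_j^k=\nabla h_j(w^k)$. In round $t$ the server proceeds as follows.

1. Choose $g^t$ so that $\sum_{i=1}^ny_i^t=0$.
2. If $N=\max_i\|y_i\|_*\le\lambda$, return $g^t$.
3. Otherwise, remove a client $j$ that attains the maximum. Store a $\lambda\zeta$-Lipschitz, $\lambda S$-smooth function $h_j$ whose gradients match the residuals of $j$ in the rounds before $t$. Go back to step 1.

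The function in step 3 exists because the previous round ended in step 2. For $t=0$, take $h_j=0$. A removal changes no earlier residual, so the residuals sum to zero in every round. Removed clients always have norm at most $\lambda$, so step 3 selects an active client.

**No benign client is removed.** Suppose all benign clients are active, and let $p^k=\nabla F(w^k)-g^k$. The benign residuals sum to $|\mathcal H|\,p$, and all residuals sum to zero. Hence
$$\|p\|_*\le\frac{bN}{n-b}. \tag{9}$$
For benign $i$ we have $y_i^k=\nabla(f_i-F)(w^k)+p^k$. Thus $\|y_i\|_*\le1+bN/(n-b)$, which is less than $N$ whenever $N>\lambda$. So step 3 removes only malicious clients, and the loop terminates.

At the end of each round, (9) gives $\|p\|_*\le b/(n-2b)$. Let $h$ be a function witnessing this bound, and put $\tilde F=F-h$. For an infinite run, normalize the witnesses by $h(w^0)=0$ and take a subsequence that converges locally uniformly together with its gradients. ∎

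## F Proof of Theorem 5

In round $t$, the server maximizes $x_t$ over numbers $x_k$ and vectors $y_k$, $k\le t$, subject to
$$|x_k-\hat u^k|\le\alpha,\qquad\|y_k-\hat g^k\|\le\gamma,\qquad x_j\ge x_k+\langle y_k,w^j-w^k\rangle\quad\text{for all }j,k\le t .$$
The feasible set is compact, and it contains the true values and subgradients of $F$. From a maximizer, the server forms the affine function $a_t(w)=x_t+\langle y_t,w-w^t\rangle$. It answers with the value and slope of whichever of $a_0,\dots,a_t$ is highest at $w^t$.

The true data are feasible, so $a_k(w^k)\ge F(w^k)$. For $k<t$, the maximizer of round $t$ restricts to a feasible point of round $k$. Therefore
$$a_t(w^k)\le x_k\le a_k(w^k).$$
Moreover, $x_t\le F(w^t)+2\alpha$, and $y_t$ is within $2\gamma$ of a subgradient at $w^t$. Hence, for all $w$,
$$a_t(w)\le F(w)+2\alpha+2\gamma\|w-w^t\| .$$

It follows that $\tilde F=\max\{F,\sup_ta_t\}$ is finite and convex, and that it satisfies the claimed bounds on $W$. At $w^k$, neither $F$ nor any later $a_t$ exceeds $a_k(w^k)$. So $\tilde F(w^k)=\max_{j\le k}a_j(w^k)$, which is the value returned in round $k$. The affine function used in that answer lies below $\tilde F$ and touches it at $w^k$, so its slope is a subgradient. ∎
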